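\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the optimal synthesis for two flat
sub-Lorentzian problems on the Martinet distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sachkov found all longest curves issuing from the origin for two flat
sub-Lorentzian structures on the Martinet distribution. We give an elementary
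proof of his result, including the attainable sets, the diffeomorphic properties
of the exponential mapping and the cut time. The first problem is solved by
Jacobi's identity for a scalar quadratic form, and the second one by the
Cauchy--Schwarz inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

A sub-Lorentzian structure is a distribution equipped with a Lorentzian metric.
Its longest causal curves play the role that shortest curves play in
sub-Riemannian geometry. A systematic study of these curves was started by
Grochowski \cite{G02}. On the Heisenberg group the longest curves were described
by Sachkov and Sachkova \cite{SS}, and later, by variational methods, by Borza,
Rigoni and Zoghlami \cite{BRZ}.

For the Martinet distribution, attainable sets were studied by Grochowski
\cite{G11,G12}. Sachkov \cite{S} constructed the optimal synthesis from the origin
for two flat structures. His proof starts from the Pontryagin maximum principle
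and a parametrization of extremals by elliptic functions. The exponential mapping
is then inverted, stratum by stratum, with Hadamard's global diffeomorphism
theorem. Its nondegeneracy comes from explicit Jacobians and homotopy invariance
of the Maslov index, and its properness from a case analysis of limits. Optimality
is deduced last, from an existence theorem for longest curves.

Our aim is to obtain the same synthesis without these tools. We reverse the order
and prove optimality first. In the first, harder problem, an extremal that has not
yet returned to the Martinet plane is the graph of a positive solution of a
Sturm--Liouville equation. The quadratic form of this equation is therefore
nonnegative, and this compares the extremal with \emph{all} competitors at once
(Proposition~\ref{prop:opt}). The comparison shows that the exponential mapping is
injective and proper on such extremals, and the same quadratic form shows that it
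is nondegenerate. By connectedness and symmetry, every interior point of the
attainable set is reached. Apart from calculus, the proof uses only the basic
theorems on ODEs and the inverse function theorem.

The results themselves are due to Sachkov, and the ingredients of our proof are
classical. The passage to $1$-Lipschitz graphs and their pointwise bounds was used
for the Heisenberg group in \cite{BRZ}, where the integral constraint is linear. In
the first Martinet problem it is quadratic. We handle it with Jacobi's
transformation of a quadratic functional, a case of Picone's identity (see
\cite{GF,P}). The idea comes from the proof that a positive eigenfunction is a
ground state, and from the related ``hidden convexity'' \cite{BF}. In the second
problem we invert the gradient of a convex function in the usual way \cite{R}.

Section~\ref{sec:SL} fixes the terminology. Sections~\ref{sec:P1} and~\ref{sec:P2}
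treat the two problems; the optimal syntheses are Theorems~\ref{th:synth1}
and~\ref{th:synth2}. Each of these sections ends with consequences for the distance
and the sphere, which are not needed for the synthesis. Section~\ref{sec:concl}
compares the two proofs. Statements of \cite{S} are cited by their numbers in the
arXiv version.

\section{Sub-Lorentzian geometry}\label{sec:SL}

The Martinet distribution on $M=\R^3_{x,y,z}$ is spanned by
\[
X_1=\frac{\partial}{\partial x},\qquad
X_2=\frac{\partial}{\partial y}+\frac{x^2}{2}\frac{\partial}{\partial z},
\]
and $\Pi=\{x=0\}$ is the Martinet plane. We take $X_1,X_2$ as an orthonormal frame.
The timelike future directed field is $X_2$ in the first problem and $X_1$ in the
second one. A \emph{trajectory} is a Lipschitzian solution of
\[
\dot q=u_1X_1+u_2X_2,\qquad q(0)=q_0=(0,0,0),
\]
whose control $u=(u_1,u_2)$ lies in the closed future cone. The endpoints of
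trajectories form the \emph{attainable set}. The \emph{distance} $d(q)$ is the
supremum of the lengths of trajectories ending at $q$, and $d(q)=0$ if there are
none. A trajectory realizing this supremum is \emph{optimal}. The \emph{sphere} is
$S=\{d=1\}$. The dilations $\delta_\alpha(x,y,z)=(\alpha x,\alpha y,\alpha^3z)$,
$\alpha>0$, preserve the class of trajectories and multiply lengths by $\alpha$, so
$d\circ\delta_\alpha=\alpha d$.

Trajectories are counted up to monotone reparametrization, and this lets us treat
them as graphs. Of the two coordinates $x,y$, let $\sigma$ be the timelike one and
$\xi$ the other one. The cone condition $|\dot\xi|\le\dot\sigma$ gives
$|\xi(t)-\xi(t')|\le|\sigma(t)-\sigma(t')|$. Hence $\xi=w(\sigma)$, where $w$
belongs to one of the convex sets
\[
W(T,b)=\{w\colon[0,T]\to\R \mid w \text{ is $1$-Lipschitz},\ w(0)=0,\ w(T)=b\},
\qquad |b|\le T.
\]
Conversely, each such $w$ determines one trajectory, which we identify with $w$.
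Its length is
\[
L(w)=\int_0^T\sqrt{1-w'(s)^2}\,ds\in[0,T].
\]

\section{The first problem}\label{sec:P1}

\subsection{Problem statement}

Here the cone is $u_2\ge|u_1|$ and the length is $\int\sqrt{u_2^2-u_1^2}\,dt$. For
a terminal point $q=(x,y,z)$ the problem reads
\[
L(w)\to\max,\qquad w\in W(y,x),\qquad Z(w):=\frac12\int_0^y w^2\,ds=z.
\]
The reflection $w\mapsto-w$, $x\mapsto-x$ preserves $L$ and $Z$.

\subsection{Attainable set}

For $|x|\le y$ consider the broken lines
\[
w^-(s)=\max(0,\,s-y+|x|),\qquad w^+(s)=\min(s,\,y+|x|-s),\qquad s\in[0,y].
\]
They belong to $W(y,|x|)$, and
\[
z^-:=Z(w^-)=\frac{|x|^3}{6},\qquad z^+:=Z(w^+)=\frac{(y+|x|)^3-4|x|^3}{24}.
\]

\begin{proposition}\label{prop:att}
The attainable set is $\A_1=\{|x|\le y,\ z^-\le z\le z^+\}$. If $z=z^\pm$, then the
only trajectories ending at $(x,y,z)\in\A_1$ are $\eps w^\pm$, where
$\eps\in\{1,-1\}$ and $\eps|x|=x$.
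\end{proposition}

\begin{proof}
The Lipschitz condition gives $w^-\le|w|\le w^+$ for $w\in W(y,x)$. So
$z^-\le Z(w)\le z^+$, and $Z(w)=z^\pm$ forces $|w|=w^\pm$. In that case $w$ does not
change sign, because $\{w^\pm>0\}$ is an interval or is empty. All intermediate
values of $Z$ are taken on convex combinations of $\eps w^-$ and $\eps w^+$.
\end{proof}

We have $z^-<z^+$ exactly when $|x|<y$. Thus $\intt\A_1=\{|x|<y,\ z^-<z<z^+\}$. The
set $M_+=\intt\A_1\cap\{x>0\}$ is connected, and it is dense in
$\intt\A_1\cap\{x\ge0\}$.

\subsection{Extremal trajectories}

The arclength parametrized normal extremal trajectories are the solutions of
\begin{equation}\label{ham}
\dot\psi=-cx,\qquad \dot x=\sinh\psi,\qquad \dot y=\cosh\psi,\qquad
\dot z=\tfrac12x^2\cosh\psi,
\end{equation}
with $q(0)=q_0$, $\psi(0)=\psi_0$. As in \cite{S}, we write $q(t)=\Exp(\lambda,t)$,
where $\lambda=(\psi_0,c)\in\R^2$. We use \eqref{ham} only as the definition of a
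family of curves; we do not assume that optimal trajectories belong to it.

Take $s=y$ as the parameter and put $p=\sinh\psi$. The extremal becomes the graph
$x=f(s)$, where
\begin{equation}\label{ode}
f'=\frac pa,\qquad p'=-cf,\qquad a:=\sqrt{1+p^2},\qquad
f(0)=0,\quad p(0)=p_0=\sinh\psi_0.
\end{equation}
The right-hand side is analytic and globally Lipschitz in $(f,p)$, so the solution
exists for all $s$ and is analytic in $(p_0,c,s)$. Note that
$\sqrt{1-f'^2}=1/a>0$, and that changing the sign of $p_0$ changes the sign of $f$.
If $p_0=0$, then $f\equiv0$. Otherwise $(f,p)$ never meets the equilibrium $(0,0)$,
so \emph{all zeros of $f$ are simple}.

For $y>0$, the endpoint of the arc $f|_{[0,y]}$ is
\[
F(p_0,c,y)=\Big(f(y),\ y,\ \frac12\int_0^yf^2\,ds\Big).
\]
The length $t=\int_0^y ds/a$ of this arc satisfies $\partial t/\partial y>0$. Hence
$F$ is the mapping $\Exp$ written in other analytic coordinates. Put
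\[
D=\{(p_0,c,y)\mid p_0>0,\ y>0,\ f>0\text{ on }(0,y)\},\qquad
D_+=D\cap\{f(y)>0\}.
\]
The set $D_+$ is nonempty (take $c=0$). It is open, since $f'(0)>0$ and $f$ depends
on $(p_0,c)$ continuously in $C^1$ on bounded intervals.

\subsection{Optimality of extremal trajectories}

In this subsection we fix $(p_0,c,y)\in D$, and all functions are defined on
$[0,y]$.

\begin{lemma}[Jacobi's identity]\label{lem:jacobi}
If $h$ is Lipschitz and $h(0)=h(y)=0$, then
\[
Q(h):=\int_0^y(ah'^2-ch^2)\,ds=\int_0^y a\Big(h'-\frac{f'}{f}\,h\Big)^2ds\ge0.
\]
In particular, $Q(h)=0$ only if $h$ is a constant multiple of $f$.
\end{lemma}

\begin{proof}
Since $p=af'$ and $p'=-cf$, the first integrand minus the second one equals
$(ph^2/f)'$ almost everywhere on $(0,y)$. The zeros of $f$ are simple, so $h/f$ is
bounded and $ph^2/f$ tends to $0$ at both ends. This proves the identity. If
$Q(h)=0$, then the locally Lipschitz function $h/f$ has zero derivative almost
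everywhere on $(0,y)$.
\end{proof}

\begin{proposition}\label{prop:opt}
For every $w\in W(y,f(y))$,
\begin{equation}\label{main}
L(w)+cZ(w)\le L(f)+cZ(f)-\tfrac12Q(w-f).
\end{equation}
Consequently $f$ is optimal, and any optimal trajectory with the same endpoint is
$f$ or $-f$.
\end{proposition}

\begin{proof}
Put $h=w-f$. The square root lies below its tangent at the point
$1-f'^2=a^{-2}$, so
\[
\sqrt{1-w'^2}-\sqrt{1-f'^2}\le-\frac a2\,(w'^2-f'^2)=-ph'-\frac a2h'^2.
\]
Also
\[
\frac c2\,(w^2-f^2)=-p'h+\frac c2h^2.
\]
Add these two relations and integrate. As $\int_0^y(ph)'\,ds=0$, we get
\eqref{main}.

Now let $Z(w)=Z(f)$. By \eqref{main} and Lemma~\ref{lem:jacobi} we have
$L(w)\le L(f)$, and equality requires $w=\beta f$ with a constant $\beta$. Then
$Z(w)=Z(f)>0$ gives $\beta=\pm1$.
\end{proof}

\subsection{Exponential mapping}

\begin{theorem}\label{th:exp}
The mapping $F$ is nondegenerate at every point of $D$, and it maps $D$
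homeomorphically onto $\intt\A_1\cap\{x\ge0\}$. In particular,
$F\colon D_+\to M_+$ is a real-analytic diffeomorphism.
\end{theorem}

\begin{proof}
a) \emph{$F$ maps $D$ injectively into $\intt\A_1\cap\{x\ge0\}$.}
Since $|f'|<1$ and $f\not\equiv0$, the function $f$ is none of the broken lines of
Proposition~\ref{prop:att}. So its endpoint is interior. By
Proposition~\ref{prop:opt} the endpoint determines the positive function $f$, and
by \eqref{ode} $f$ determines $p_0$ and $c$.

\smallskip
b) \emph{$F$ is nondegenerate on $D$.}
A vector in the kernel of $dF$ has the form $(\alpha,\gamma,0)$. The derivative
$(h,r)$ of $(f,p)$ along this vector satisfies
\[
r=a^3h',\qquad r'=-ch-\gamma f,\qquad r(0)=\alpha,\qquad
h(0)=h(y)=0,\qquad \int_0^yfh\,ds=0.
\]
Therefore
\[
0=\int_0^y(rh)'\,ds=\int_0^y(a^3h'^2-ch^2)\,ds=Q(h)+\int_0^yap^2h'^2\,ds.
\]
By Lemma~\ref{lem:jacobi}, $ph'\equiv0$. On $[0,y]$ the function $p$ is either
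strictly monotone or a positive constant, so it has at most one zero. Hence
$h\equiv0$, then $r\equiv0$, and finally $\alpha=\gamma=0$.

\smallskip
c) \emph{If $\mu_n=(p_{0,n},c_n,y_n)\in D$ and
$F(\mu_n)=(x_n,y_n,z_n)\to q=(x,y,z)\in\intt\A_1$, then a subsequence of $\mu_n$
converges in $D$.}
Apply \eqref{main} to the two broken lines $w_n^\pm\in W(y_n,x_n)$. Since $Q\ge0$
and all lengths lie in $[0,y_n]$, we get
\[
-\frac{y_n}{z_n-z_n^-}\le c_n\le\frac{y_n}{z_n^+-z_n}.
\]
So $c_n$ is bounded. By the mean value theorem, $f_n'=x_n/y_n$ at some point of
$[0,y_n]$, and there $p_n=x_n/\sqrt{y_n^2-x_n^2}$. As $|p_n'|\le|c_n|y_n$, the
sequence $p_{0,n}$ is bounded too.

Let $\mu$ be a limit point of $\mu_n$. Then $F(\mu)=q$. The corresponding function
$f$ is nonnegative on $[0,y]$, and $f\not\equiv0$ because $z>0$. Its zeros are
simple, so $p_0>0$ and $f>0$ on $(0,y)$. Thus $\mu\in D$.

\smallskip
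By c), the set $F(D)$ is closed in $\intt\A_1$. So the nonempty set
$F(D_+)=F(D)\cap M_+$ is closed in $M_+$, and it is open by b). Hence it equals
$M_+$. Taking the closure in $\intt\A_1$, we get $F(D)=\intt\A_1\cap\{x\ge0\}$. The
inverse mapping is continuous by a) and c).
\end{proof}

\subsection{Optimal synthesis}

Let $N$ be the set of pairs $(\lambda,t_1)$, $t_1>0$, such that $\Exp(\lambda,t)$
is defined for $t\in[0,t_1]$ and lies outside $\Pi$ for $t\in(0,t_1)$. In the
coordinates $(p_0,c,y)$, this is the union of $D$ and its reflection under
$p_0\mapsto-p_0$. We can now prove the main result, \cite[Th.~7]{S}.

\begin{theorem}\label{th:synth1}
Let $q=(x,y,z)\in\A_1\setminus\{q_0\}$, and put $\eps=\sgn x$ if $x\neq0$. Up to
reparametrization, the optimal trajectories from $q_0$ to $q$ are the following.
\begin{itemize}
\item[$(1)$] If $q\in\intt\A_1\setminus\Pi$, then $q=\Exp(\lambda,t_1)$ for exactly
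one $(\lambda,t_1)\in N$, and $\Exp(\lambda,t)$, $t\in[0,t_1]$, is the only optimal
trajectory.
\item[$(2)$] If $q\in\intt\A_1\cap\Pi$, then $q$ has exactly two preimages
$((\pm\psi_0,c),t_1)$ in $N$, and the optimal trajectories are exactly the two
corresponding extremals.
\end{itemize}
In the remaining cases $q\in\partial\A_1$, and the time runs over $[0,y]$.
\begin{itemize}
\item[$(3)$] If $0<|x|<y$ and $z=z^+$, there is one optimal trajectory. Its control
is $(\eps,1)$ up to the time $(y+|x|)/2$, and $(-\eps,1)$ afterwards.
\item[$(4)$] If $0<|x|<y$ and $z=z^-$, there is one optimal trajectory. Its control
is $(0,1)$ up to the time $y-|x|$, and $(\eps,1)$ afterwards.
\item[$(5)$] If $x=z=0$, there is one optimal trajectory, with the control $(0,1)$.
\item[$(6)$] If $x=0$ and $z=y^3/24$, there are two optimal trajectories. Their
controls are those of item $(3)$ with $\eps=1$ and $\eps=-1$.
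\item[$(7)$] If $|x|=y$, so that $z=y^3/6$, there is one optimal trajectory, with
the control $(\eps,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
In items (1) and (2), the preimages are given by Theorem~\ref{th:exp} and the
reflection. By Proposition~\ref{prop:opt} the corresponding extremals are optimal,
and no other trajectory is. In items (3)--(7) the listed curves are $\eps w^\pm$. By
Proposition~\ref{prop:att} no other trajectory ends at $q$, and the two curves in
item (6) have the same length.
\end{proof}

The \emph{cut time} $\tcut(\lambda)$ is the supremum of those $t_1$ for which
$\Exp(\lambda,t)$, $t\in[0,t_1]$, is defined and optimal. Let
$K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$.

\begin{corollary}\label{cor:cut}
An extremal arc $\Exp(\lambda,t)$, $t\in[0,t_1]$, $t_1>0$, is optimal if and only if
$\psi_0=0$ or $(\lambda,t_1)\in N$. With $\kappa=1/\cosh(\psi_0/2)$,
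\[
\tcut(\lambda)=
\begin{cases}
+\infty, & c\,\psi_0=0,\\
2\kappa K(\sqrt{1-\kappa^2})/\sqrt c, & c>0,\ \psi_0\ne0,\\
\kappa K(\kappa)/\sqrt{-c}, & c<0,\ \psi_0\ne0.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $\psi_0=0$ we get the trajectory of item (5), and arcs from $N$ are optimal by
Proposition~\ref{prop:opt}. On any other arc $x$ has a simple interior zero and
changes sign. No trajectory in Theorem~\ref{th:synth1} does so.

To compute the time, let $\psi_0>0$ and $E=\cosh\psi_0$. If $c=0$, then
$x=t\sinh\psi_0>0$ for all $t>0$. Let $c\ne0$ and $\rho=\sqrt{2(E-1)/|c|}$. System
\eqref{ham} has the integral $\cosh\psi+cx^2/2=E$, so
$\dot x^2=R(x):=(E-cx^2/2)^2-1$. If $c>0$, then $x$ grows to $\rho$ and first
returns to $0$ at the time $2\int_0^\rho R^{-1/2}dx$. If $c<0$, then $x$ increases
and escapes to infinity at the time $\int_0^\infty R^{-1/2}dx$. The substitutions
$x=\rho\sin\theta$ and $x=\rho\tan\theta$, respectively, give the stated values.
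\end{proof}

\begin{remark}
Two formulas above correct misprints in the arXiv version of \cite{S}. The switching
time in item (4) is printed there as $y_1\pm x_1$. For $c>0$ our cut time is the
value in \cite[Propos.~8]{S}; the definition following that proposition has the
factor $k$ in place of $k'=\kappa$.
\end{remark}

\subsection{Sub-Lorentzian distance and sphere}

\begin{corollary}\label{cor:dist}
\begin{itemize}
\item[$(1)$] The distance $d$ is real-analytic on $\intt\A_1\setminus\Pi$, and so is
its restriction to $\intt\A_1\cap\Pi$.
\item[$(2)$] The restriction $d|_{\A_1}$ is continuous. It equals $0$ for $z=z^+$
and $y-|x|$ for $z=z^-$. Thus $d$ is discontinuous on $M$ exactly at the points with
$|x|<y$, $z=z^-$.
\item[$(3)$] The sphere $S$ is closed, is homeomorphic to a closed half-plane, and
is a real-analytic surface outside $\Pi\cup\partial\A_1$.
\end{itemize}
\end{corollary}

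\begin{proof}
(1) On $\intt\A_1$ the distance is the value of the analytic function
$\int_0^yds/a$ at the point $(F|_D)^{-1}(|x|,y,z)$. By Theorem~\ref{th:exp}, the
mapping $(F|_D)^{-1}$ is continuous, so it coincides locally with an analytic local
inverse of $F$. This also shows that $d$ is continuous on $\intt\A_1$.

(2) The boundary values are $L(w^\pm)$. Let $\A_1\ni q_n\to q\in\partial\A_1$; we
may assume that $x_n\ge0$. If $x=y$, then Jensen's inequality gives
$d(q_n)\le\sqrt{y_n^2-x_n^2}\to0$. Let $x<y$ and $z=z^\pm$. After dilations we may
assume that $y_n=y=1$. By the Arzel\`a--Ascoli theorem and
Proposition~\ref{prop:att}, the nonnegative optimal trajectories ending at $q_n$
converge uniformly to $w^\pm$. Jensen's inequality on each interval where $w^\pm$
is affine gives $\limsup d(q_n)\le L(w^\pm)$. This settles the case $z=z^+$.

If $z=z^-$, we reach $q_n$ by a combination $(1-\theta_n)w_n^-+\theta_nw_n^+$,
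$\theta_n\in[0,1]$. These functions also converge to $w^-\ne w^+$, so
$\theta_n\to0$. Concavity of $L$ gives $d(q_n)\ge(1-\theta_n)(1-x_n)\to d(q)$.

(3) The sphere is closed by (2). The mapping $q\mapsto\delta_{1/d(q)}(q)$ is a
homeomorphism of the set
\[
\{y=1,\ d>0\}=\{y=1,\ |x|<1,\ z^-\le z<z^+\}\cong(-1,1)\times[0,1)
\]
onto $S$, with inverse $q\mapsto\delta_{1/y}(q)$. Analyticity follows from (1),
since $d$ has a nonzero derivative along the orbits of the dilations.
\end{proof}

\section{The second problem}\label{sec:P2}

\subsection{Problem statement}

Now the cone is $u_1\ge|u_2|$ and the length is $\int\sqrt{u_1^2-u_2^2}\,dt$. For a
terminal point $q=(x,y,z)$ the problem reads
\[
L(w)\to\max,\qquad w\in W(x,y),\qquad Z(w):=\frac12\int_0^xs^2w'\,ds=z.
\]

\subsection{Attainable set}

For $|y|\le x$ consider the broken lines $w^1(s)=\min(s,\,x+y-s)$ and
$w^2(s)=\max(-s,\,s-x+y)$. They belong to $W(x,y)$, and
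\[
z^1:=Z(w^1)=\frac{(x+y)^3-4x^3}{24},\qquad z^2:=Z(w^2)=\frac{4x^3-(x-y)^3}{24}.
\]
In this section the superscripts of $w$ and $z$ are indices.

\begin{proposition}\label{prop:att2}
The attainable set is $\A_2=\{|y|\le x,\ z^1\le z\le z^2\}$. If $z=z^i$, then $w^i$
is the only trajectory ending at $(x,y,z)\in\A_2$.
\end{proposition}

\begin{proof}
For $w\in W(x,y)$ we have $w^2\le w\le w^1$ and $Z(w)=x^2y/2-\int_0^xsw\,ds$. This
gives the bounds and the equality cases. Convex combinations of $w^1$ and $w^2$
give all intermediate values.
\end{proof}

Since $z^2-z^1=x(x^2-y^2)/4$, the boundary of $\A_2$ consists of its points with
$z=z^1$ or $z=z^2$.

\subsection{Extremal trajectories and their optimality}

The normal extremal trajectories $\Exp(\lambda,t)$, $\lambda=(\psi_0,c)$, now solve
\[
\dot\psi=cx,\qquad \dot x=\cosh\psi,\qquad \dot y=\sinh\psi,\qquad
\dot z=\tfrac12x^2\sinh\psi.
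\]
With $s=x$ as the parameter and $p=\sinh\psi$, they are the graphs $y=f(s)$, where
\[
f'=\frac pa,\qquad f(0)=0,\qquad p=p_0+\frac{cs^2}{2},\qquad a=\sqrt{1+p^2}.
\]
For $x>0$ put $\Phi_x(p_0,c)=\int_0^xa\,ds$.

\begin{proposition}\label{prop:opt2}
For every $1$-Lipschitz function $w$ on $[0,x]$ with $w(0)=0$,
\begin{equation}\label{main2}
L(w)+p_0\,w(x)+cZ(w)\le\Phi_x(p_0,c),
\end{equation}
with equality exactly for $w=f$. Consequently $f|_{[0,x]}$ is the only optimal
trajectory to its endpoint.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sqrt{1-w'^2}+pw'\le a$, with equality exactly
where $w'=p/a$. Integrate over $[0,x]$.
\end{proof}

So the cut time is the whole lifetime of the extremal,
$\tcut(\lambda)=\int_0^\infty ds/a$. It is infinite for $c=0$. For $c\ne0$ the
substitution $s=\sqrt{2\cosh\psi_0/|c|}\,\tan(\theta/2)$ gives
\[
\tcut(\lambda)=\sqrt{\frac{2}{|c|\cosh\psi_0}}\;K(k),\qquad
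k^2=\frac{1-\sgn c\,\tanh\psi_0}{2}.
\]

\subsection{Exponential mapping and optimal synthesis}

\begin{theorem}\label{th:synth2}
The mapping $\Exp$ is a real-analytic diffeomorphism of
$\{(\lambda,t)\mid 0<t<\tcut(\lambda)\}$ onto $\intt\A_2$. Every point
$q=(x,y,z)\in\A_2\setminus\{q_0\}$ is reached from $q_0$ by exactly one optimal
trajectory, up to reparametrization.
\begin{itemize}
\item[$(1)$] If $q\in\intt\A_2$, it is $\Exp(\lambda,t)$, $t\in[0,t_1]$, where
$(\lambda,t_1)=\Exp^{-1}(q)$.
\item[$(2)$] If $z=z^1$, its control is $(1,1)$ on $[0,(x+y)/2]$ and $(1,-1)$ on the
rest of $[0,x]$.
\item[$(3)$] If $z=z^2$, its control is $(1,-1)$ on $[0,(x-y)/2]$ and $(1,1)$ on the
rest of $[0,x]$.
\end{itemize}
\end{theorem}

\begin{proof}
As before, $(p_0,c,x)\in\R^2\times(0,\infty)$ are analytic coordinates on the
domain of $\Exp$. Differentiation under the integral gives
$\nabla\Phi_x=(f(x),Z(f))$. So in these coordinates $\Exp$ is the mapping
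$(p_0,c,x)\mapsto(x,\nabla\Phi_x(p_0,c))$. The Hessian of $\Phi_x$ is the positive
definite form
\[
(\alpha,\gamma)\mapsto\int_0^xa^{-3}\Big(\alpha+\frac{\gamma s^2}{2}\Big)^2ds.
\]
Hence $\Exp$ is injective and nondegenerate. Its image is open and therefore lies
in $\intt\A_2$.

Conversely, let $(x,y,z)\in\intt\A_2$. The pairs $(w(x),Z(w))$ cover a closed disc
of some radius $\eta>0$ centered at $(y,z)$. Since $L\ge0$, inequality
\eqref{main2} gives
\[
\Phi_x(p_0,c)-p_0y-cz\ge\eta\sqrt{p_0^2+c^2}.
\]
So the left-hand side attains a minimum on $\R^2$, and there $\nabla\Phi_x=(y,z)$.
This proves the first claim. Items (1)--(3) now follow from
Propositions~\ref{prop:opt2} and~\ref{prop:att2}.
\end{proof}

\begin{remark}
Items (2) and (3) correct misprints in the arXiv version of \cite{S}, where, in
particular, $z^1$ and $z^2$ are interchanged. The factor $\sgn c$ in the modulus
$k$ is also absent there.
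\end{remark}

\subsection{Sub-Lorentzian distance and sphere}

\begin{corollary}
The distance $d$ is real-analytic on $\intt\A_2$ and continuous on $M$. The sphere
$S$ is a real-analytic surface diffeomorphic to $\R^2$.
\end{corollary}

\begin{proof}
On $\intt\A_2$ the distance is the $t$-component of $\Exp^{-1}$, and elsewhere it is
zero. If $\A_2\ni q_n\to q\in\partial\A_2$, then $d(q_n)\to0$ by the upper estimate
in the proof of Corollary~\ref{cor:dist}(2), with $x,y$ interchanged and $w^i$ in
place of $w^\pm$. Indeed, $Z(w)=x^2y/2-\int_0^xsw\,ds$ is continuous under uniform
convergence, and $L(w^i)=0$. Finally, $q\mapsto\delta_{1/d(q)}(q)$ is an analytic
embedding of $\intt\A_2\cap\{x=1\}\cong\R^2$ with image $S$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In both problems a concave functional of a $1$-Lipschitz function is maximized
under one integral constraint. The differences between the two syntheses can be
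read off this constraint.
\begin{itemize}
\item In the second problem it is linear. Hence every normal extremal is the unique
maximizer for as long as it exists.
\item In the first problem it is quadratic, and the comparison of lengths has the
remainder $Q$. This remainder is nonnegative up to the first return to $\Pi$. At
that moment $Q$ vanishes on the multiples of $f$, and $-f$ becomes a second
maximizer.
\item In the first problem the constraint involves $|w|$, whose lower bound $w^-$
begins with a horizontal segment when $|x|<y$. This segment accounts for the optimal
trajectories that change causal type, for the jump of the distance, and for the
boundary of the sphere.
\end{itemize}

\end{document}
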